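# Worst-Case Support Size of the Positive Definite ℓ₁ Penalized Covariance Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The positive definite ℓ₁-penalized covariance estimator was designed to keep the sparsity of soft thresholding. We study how much of that sparsity survives when the eigenvalue constraint is active. Consider $n$ Gaussian observations of $p$ variables with unit variances, and the usual penalty level of order $(\log p/n)^{1/2}$. Let the covariance matrix have at most $d$ nonzero entries per row, for a fixed $d\ge176$. For $p\le n^{5/2}$, the worst-case number of nonzero entries of the estimator is $\min\{p^{4/3},\,pn^{1/2}\}$, up to powers of $\log p$. The lower bound comes from an explicit model in which soft thresholding recovers the $O(p)$ true entries exactly, and it also holds for approximate minimizers. The upper bound needs no gap between the true spectrum and the constraint.

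**Keywords:** Anti-concentration; False positives; Large covariance matrices; Positive-definite estimation; Soft-thresholding; Support size.

## 1 Introduction

A sparse covariance estimate is often read as a graph that joins the pairs of variables declared to be correlated. Thresholding suits this use, because with a suitable threshold it reports no false edge with high probability (Bickel and Levina, 2008; Rothman, Levina and Zhu, 2009). Its drawback is that the result may be indefinite.

Let $\hat\Sigma_n=(\hat\sigma_{ij})$ be the sample covariance matrix, with divisor $n$, and let $\Sigma^0$ be the true covariance matrix. Write $|\cdot|_1$ for the sum of the absolute off-diagonal entries, and put
$$F(\Sigma)=\tfrac12\|\Sigma-\hat\Sigma_n\|_F^2+\lambda|\Sigma|_1 .$$
The minimizer of $F$ is $\hat\Sigma=\mathbf S(\hat\Sigma_n,\lambda)$, where $\mathbf S$ soft-thresholds the off-diagonal entries. Xue, Ma and Zou (2012) proposed
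$$\hat\Sigma^+=\arg\min_{\Sigma\succeq\epsilon\mathbf I}F(\Sigma)\tag{1}$$
as an estimator that is both sparse and positive definite. They proved that $\|\hat\Sigma^+-\Sigma^0\|_F\le5\lambda(s+p)^{1/2}$ with high probability, where $s$ is the number of nonzero off-diagonal entries of $\Sigma^0$. Their evidence for sparsity is numerical.

One would like to add to their theorem that $\hat\Sigma^+$ has $O(s+p)$ nonzero entries. The corresponding statement holds for the lasso under standard design conditions (Bickel, Ritov and Tsybakov, 2009). For (1) it is immediate in one case. Suppose that $\Sigma^0$ has at most $d$ nonzero entries per row and that
$$\max_{i,j}|\hat\sigma_{ij}-\sigma^0_{ij}|\le\lambda/2 .\tag{2}$$
Then $\hat\Sigma$ is within $3d\lambda/2$ of $\Sigma^0$ in spectral norm, so $\hat\Sigma^+=\hat\Sigma$ whenever $\Sigma^0\succeq(\epsilon+3d\lambda/2)\mathbf I$. In this case, however, the constraint was not needed.

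Related work does not settle the remaining case. Rothman (2012) and Liu, Wang and Zhao (2014) gave error bounds for a log-barrier version and a correlation version of (1). Lam and Fan (2009) proved selection consistency for penalized likelihood, with eigenvalues bounded away from zero. Guillot and Rajaratnam (2012) and Damase and Pascoe (2026) found obstructions to preserving positivity by entrywise thresholding maps, but (1) is not an entrywise map. El Karoui (2008) and Choi, Lim, Roy and Park (2019) keep the support fixed by shifting or shrinking toward a multiple of the identity. We know of no earlier bound, upper or lower, on the support size of (1) with an active constraint.

In this paper we give both bounds. The $O(s+p)$ bound is false: with $s=O(p)$, the estimator can have of order $p^{4/3}$ false positives. For Gaussian data with unit variances and bounded row sparsity, the worst case is $\min\{p^{4/3},pn^{1/2}\}$ up to logarithms, provided that $p\le n^{5/2}$.

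Throughout, $0\le\epsilon\le1/2$ and $p\ge3$. Probabilistic statements assume that the observations are i.i.d. Gaussian and that, for a fixed $a\ge12$,
$$12(\log p/n)^{1/2}\le\lambda\le a(\log p/n)^{1/2}.\tag{3}$$
For unit variances, (3) covers the tuning in Theorem 2(i) of Xue, Ma and Zou. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_1$ for the sum of all absolute entries. A false positive is a nonzero entry at a position where $\Sigma^0$ vanishes.

## 2 A Layered Covariance Model

We first describe the idea informally. Soft thresholding will create a small deficit of positivity on a set $A$ of $m$ nodes. A sparse linear circuit ties $A$ to a distant set $B$ of about $m^{1/3}$ nodes, so that the cheapest repair uses the entries in $A\times B$. A repair that uses only a small fraction of these entries creates new negative eigenvalues. This forces about $m^{4/3}$ false positives.

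Let $h\ge2$ be a large constant, fixed in the Appendix, and let $r$ be the least integer with $8^r\ge(h^2+1)^2$. For an integer $k\ge0$ put
$$b=2^k,\quad L=k+r,\quad m=8^L=8^rb^3,\quad R=\sqrt m/b,\quad \Lambda=264\lambda,\quad\beta=4\Lambda R^2 .$$
Note that $L\ge2$ and $R^2\ge h^2+1$.

**The circuit.** Let $E$ be the $8\times2$ matrix with columns $8^{-1/2}(1,\dots,1)^T$ and $8^{-1/2}(1,1,1,1,-1,-1,-1,-1)^T$. Let $E_l=E$ for $l\le k$, and let $E_l$ be the first column of $E$ for $k<l\le L$. Define
$$U_l=\mathbf I_{8^{l-1}}\otimes E_l\otimes\mathbf I_{2^{(k-l)_+}},\qquad V_0=\mathbf I_b,\qquad V_l=U_lV_{l-1}.$$
This is a rectangular form of the factorization behind the fast Walsh–Hadamard transform (Good, 1958). All these matrices have orthonormal columns. Moreover,
$$V_L\text{ has entries }\pm m^{-1/2},\qquad \max_{i,j}|(V_LV_l^T)_{ij}|\le m^{-1/2}.\tag{4}$$
The inequality holds because $V_LV_l^T=\bigotimes_{t\le l}E_tE_t^T\otimes\bigotimes_{t>l}E_t$, and the entries of each factor are bounded by $8^{-1/2}$.

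The rows of $V_l$ index the nodes of layer $l$. Let $B$ be layer $0$ and let $A$ be layer $L$. Then $|B|=b$ and $|A|=m$, and there are at most $4m/3$ nodes in all.

**The quadratic form.** Set $w_0=h$, $w_L=R$ and $w_l=L^{-1/2}$ otherwise. Set $g_1=g_L=6\beta$ and $g_l=6\beta L$ otherwise. For a vector $x=(x_0,\dots,x_L)$ indexed by the nodes, put $y_l=x_l/w_l$. Define the symmetric matrix $M^0$ by
$$x^TM^0x=\sum_{l=1}^Lg_l\|y_l-U_ly_{l-1}\|^2 .\tag{5}$$

**The covariance matrix.** Each node is replaced by 16 variables. Let $o=(1,\dots,1)^T/4\in\mathbb R^{16}$, let $\mathcal L$ be the Laplacian of the 16-cycle, and put $Q=\mathcal L-(\mathbf I-oo^T)/8$. The model is
$$\Sigma^0=(\epsilon+\lambda)\mathbf I+M^0\otimes oo^T+\operatorname{diag}(\alpha)\otimes Q,\qquad \alpha_i=\frac{1-\epsilon-\lambda-M^0_{ii}/16}{Q_{11}} .\tag{6}$$
Its dimension lies between $16m$ and $22m$.

## 3 Theoretical properties

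### 3.1 Lower bound on the number of false positives

We begin with the basic properties of the model.

**Lemma 1.** *Assume that $\Lambda\le1/200$ and $24\beta L^2\le1$. Then the matrix (6) has unit diagonal, smallest eigenvalue $\epsilon+\lambda$ and at most 176 nonzero entries per row, each of absolute value at least $2\lambda$.*

*Under (2), $\hat\Sigma$ has the sign pattern of $\Sigma^0$ and $\|\hat\Sigma-\Sigma^0\|\le\Lambda$. In addition, the entries of $\hat\Sigma-\Sigma^0$ in the $16\times16$ diagonal block of any node sum to at most $-48\lambda$.*

Our first main result is deterministic.

**Theorem 1.** *There are absolute constants $c_1,c_2,\lambda_0,p_0>0$ with the following property. For $p\ge p_0$, $0<\lambda\le\lambda_0$ and $0\le\epsilon\le1/2$, there is a $p\times p$ matrix $\Sigma^0$ with unit diagonal, smallest eigenvalue $\epsilon+\lambda$ and at most 176 nonzero entries per row such that, for every symmetric $\hat\Sigma_n$ satisfying (2):*

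*(i) $\hat\Sigma$ has exactly the support of $\Sigma^0$, and $\hat\Sigma+264\lambda\mathbf I\succeq\epsilon\mathbf I$.*

*(ii) Some $\Sigma\succeq\epsilon\mathbf I$ with the same diagonal as $\hat\Sigma_n$ satisfies $F(\Sigma)\le F(\hat\Sigma)+c_1\lambda^2p$.*

*(iii) Every $\Sigma\succeq\epsilon\mathbf I$ with $F(\Sigma)\le F(\hat\Sigma)+2c_1\lambda^2p$, and in particular $\hat\Sigma^+$, has at least*
$$c_2\min\Big\{p^{4/3},\ \frac{p}{\lambda\log^2(1/\lambda)}\Big\}$$
*false positives.*

Thus the proportion of false edges in $\hat\Sigma^+$ tends to one as $p\to\infty$ and $\lambda\to0$. This happens although a diagonal shift of order $\lambda$ gives a feasible matrix with the correct support. The theorem also shows that the eigenvalue gap used in the Introduction has the right order for bounded $d$. For $d=176$, a gap of $264\lambda$ excludes all false positives, and a gap of $\lambda$ does not.

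By (ii) and (iii), the same lower bound holds for three other procedures.

- It holds for any feasible output of an algorithm for (1) whose objective is within $c_1\lambda^2p$ of the optimum.
- It holds for the unit-diagonal ℓ₁ estimator of Liu, Wang and Zhao (2014), when the input correlation matrix satisfies (2).
- With $\epsilon=0$, it holds for Rothman's (2012) minimizer $\breve\Sigma$ of $F-\tau\log\det$ if $0<\tau\le c_1\lambda^2$. Indeed, $\tau\breve\Sigma^{-1}$ is a subgradient of $F$ at $\breve\Sigma$, so $F(\breve\Sigma)\le F(\Sigma)+\tau p$ for all $\Sigma\succeq0$.

### 3.2 Upper bound on the support size

The Frobenius error bound for (1) uses the data only through an entrywise event such as (2). No sparsity bound can be proved that way.

**Proposition 1.** *For $p\ge8$ and $0<\lambda\le1/72$, there are a matrix $\Sigma^0\succeq\epsilon\mathbf I$ with unit diagonal and seven nonzero entries per row, and a symmetric $\hat\Sigma_n$ satisfying (2), for which $\hat\Sigma^+$ has no zero entry.*

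We must therefore use the randomness of the sample. In the rest of this section, assume that
$$\Sigma^0\succeq\epsilon\mathbf I,\qquad\sigma^0_{ii}=1\text{ for all }i,\qquad\|\Sigma^0\|\le K.\tag{7}$$
Put $\bar s=s+p$ and $\ell=\log p$. By Slater's condition, $\hat\Sigma^+$ is characterized among feasible matrices by the existence of a multiplier $Z$ with
$$Z\succeq0,\qquad\hat\Sigma^+=\mathbf S(\hat\Sigma_n+Z,\lambda),\qquad(\hat\Sigma^+-\epsilon\mathbf I)Z=0.\tag{8}$$

**Lemma 2.** *Under (2) and (7), with $\lambda\le1$,*
$$\sum_{\sigma^0_{ij}=0}|\hat\sigma^+_{ij}|\le9\lambda\bar s,\qquad\sum_iZ_{ii}^2\le16\lambda^2\bar s,\qquad\max_iZ_{ii}\le\sqrt K .$$

By the first inequality, a large support requires many entries of $\hat\Sigma_n+Z$ to lie just beyond the threshold. The next lemma shows that a positive semidefinite matrix with a small diagonal cannot fit the noise so precisely. Write $d_J(i)=\#\{j\in J\setminus\{i\}:\hat\sigma^+_{ij}\ne0\}$ and $q=\lfloor n/\ell\rfloor$.

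**Lemma 3.** *Assume (3) and (7). There is a constant $C_0=C_0(a,K)$ such that, if $n\ge C_0\ell^3$, then $\lambda\le1$ and the following holds with probability at least $1-4/p$. The event (2) occurs, and with $\omega=C_0\ell^6$,*
$$\sum_{i\in I}\min\{d_J(i),q\}\le\omega\{\bar s+\kappa(|I|+|J|)\}$$
*for all $I,J\subset\{1,\dots,p\}$ and all integers $1\le\kappa\le32p^2$ such that $Z_{ii}Z_{jj}\le\kappa\lambda^2$ on $I\times J$.*

These two lemmas lead to our second main result.

**Theorem 2.** *For Gaussian data under (3) and (7), with probability at least $1-4/p$, the number of nonzero entries of $\hat\Sigma^+$ is at most*
$$C\ell^{8}\min\{(p\bar s)^{2/3},\,(np\bar s)^{1/2}\}+C\ell^{16}\,\bar s^{2}/n^{2},$$
*where $C$ depends only on $a$ and $K$.*

For bounded row sparsity the two theorems match.

**Corollary 1.** *Fix $d\ge176$. Let $\mathcal C_d$ be the set of matrices $\Sigma^0\succeq\epsilon\mathbf I$ with unit diagonal and at most $d$ nonzero entries per row. Assume Gaussian data, (3), $\lambda\le\lambda_0$ and $p_0\le p\le n^{5/2}$. Put $\varphi=\min\{p^{4/3},pn^{1/2}\}$. There are constants $c,C>0$, depending only on $a$ and $d$, such that:*

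*(i) for every $\Sigma^0\in\mathcal C_d$, the estimator $\hat\Sigma^+$ has at most $C\varphi\,\ell^{16}$ nonzero entries with probability at least $1-4/p$;*

*(ii) for some $\Sigma^0\in\mathcal C_d$, it has at least $c\,\varphi\,\ell^{-5/2}$ false positives with probability at least $1-2/p$.*

## 4 Conclusions

In the setting of Corollary 1, the positive definite ℓ₁-penalized estimator obeys a sparsity bound without any eigenvalue gap. Its worst-case support is nevertheless larger than the true one by a factor of $\min\{p^{1/3},n^{1/2}\}$, up to logarithms. Most of the extra entries are very small, so the Frobenius loss does not reveal them. When the graph is the object of interest, a diagonal shift of the thresholded matrix avoids them.

We have not optimized the constants or the logarithmic powers, and we have not analyzed cross-validated tuning. The exact order remains open for $p>n^{5/2}$ and for growing $d$.

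## Appendix: Technical Proofs

We write $G$ for the support of $\Sigma^0$, including the diagonal.

**Proof of Lemma 1.** Since $U_l^TU_l=\mathbf I$, the block of $M^0$ on each layer is a multiple of the identity. The only other nonzero blocks are $-g_lU_l/(w_lw_{l-1})$ and their transposes. Each $U_l$ has at most two nonzero entries per row and eight per column. Hence $M^0$ has at most 11 nonzero entries per row, and $\Sigma^0$ has at most 176.

By (5), $\|M^0\|\le4\max_l g_l\cdot\max_l w_l^{-2}\le24\beta L^2\le1$. It follows that $\alpha_i\ge1/5$. The diagonal of $\Sigma^0$ equals one by the definition of $\alpha$. Since $2-2\cos(\pi/8)>0.15$, we have
$$Qo=0,\qquad\alpha_iQ\succeq(\mathbf I-oo^T)/200.\tag{9}$$
The matrix $M^0$ is positive semidefinite and singular, so the smallest eigenvalue of $\Sigma^0$ is $\epsilon+\lambda$.

Within the block of a node, each row of $\Sigma^0$ has 13 off-diagonal entries that are at least $1/640$. The other two are at most $1/16-127/640$. Between nodes, the nonzero entries have absolute value at least $6\beta/(16\sqrt8R)\ge\Lambda/2$. All these absolute values are at least $2\lambda$.

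Under (2), $\hat\Sigma$ therefore has the signs of $\Sigma^0$. The difference $\hat\Sigma-\Sigma^0$ is supported on $G$ and has entries bounded by $3\lambda/2$, so its norm is at most $176\cdot3\lambda/2=\Lambda$. Within the block of a node, each of its 16 rows sums to at most $16\lambda/2-13\lambda+2\lambda=-3\lambda$. ∎

**Proof of Theorem 1.** Here $C$ and $C_1$ denote absolute constants that do not depend on $h$. Steps 1 and 2 concern the matrix (6), under (2) and the assumptions of Lemma 1.

The function $F$ is a sum of 1-strongly convex functions of single entries. At a position outside $G$, moving from $0$ to $t$ increases the corresponding term by $t^2/2+\lambda|t|-\hat\sigma_{ij}t$. Hence
$$F(\hat\Sigma+D)-F(\hat\Sigma)\ge\tfrac12\|D\|_F^2+\tfrac\lambda2\|D_{G^c}\|_1\quad\text{for all }D,\tag{10}$$
$$F(\hat\Sigma+D)-F(\hat\Sigma)\le\tfrac12\|D\|_F^2+\tfrac{3\lambda}2\|D\|_1\quad\text{if }D_G=0.\tag{11}$$

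*Step 1: a cheap repair exists.* Define the symmetric matrix $D^*$ by $x^TD^*x=2\beta\langle y_L,V_Ly_0\rangle$. Put $\rho=\sum_l\|y_l-U_ly_{l-1}\|$, so that $\|y_l-V_ly_0\|\le\rho$ for every $l$. Since $\sum_l1/g_l\le1/(2\beta)$, the Cauchy–Schwarz inequality gives $x^TM^0x\ge2\beta\rho^2$. Also
$$x^TD^*x\ge2\beta(\|y_0\|^2-\rho\|y_0\|)\ge\beta(\|y_0\|^2-\rho^2).$$
Finally, $\sum_lw_l^2\le2R^2$ gives $\|x\|^2\le4R^2(\|y_0\|^2+\rho^2)$. Together these inequalities show that $M^0+D^*\succeq\Lambda\mathbf I$.

By (9) and Lemma 1, it follows that $\hat\Sigma+D^*\otimes oo^T\succeq\epsilon\mathbf I$. The matrix $D^*\otimes oo^T$ has $512mb$ nonzero entries. They lie outside $G$ and have absolute value $\Lambda/(4hb)$. By (11),
$$F(\hat\Sigma+D^*\otimes oo^T)-F(\hat\Sigma)\le C_1\lambda^2m/h.\tag{12}$$

*Step 2: every cheap repair has a large support.* Let $\Sigma=\hat\Sigma+D\succeq\epsilon\mathbf I$ satisfy
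$$F(\Sigma)-F(\hat\Sigma)\le176\,C_1\lambda^2m/h.\tag{13}$$
By (10) and $|G|\le Cm$,
$$\|D\|_F\le C\lambda(m/h)^{1/2},\qquad\|D\|_1\le\|D_{G^c}\|_1+|G|^{1/2}\|D\|_F\le C\lambda mh^{-1/2}.\tag{14}$$

For a matrix $X$ indexed by the variables, write $\bar X=(\mathbf I\otimes o)^TX(\mathbf I\otimes o)$. This operation increases none of $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. We have
$$0\preceq M:=\bar\Sigma-\epsilon\mathbf I=M^0+H+\bar D,\qquad H=\lambda\mathbf I+\overline{\hat\Sigma-\Sigma^0}.$$
By Lemma 1, $\|H\|\le265\lambda$ and $H_{ii}\le-2\lambda$. The matrix $H$ vanishes wherever $M^0$ does. In particular, $H_{AA}$ is diagonal and $M_{AB}=\bar D_{AB}$. Note also that $M^0_{AA}=24\Lambda\mathbf I$ and $M^0_{BB}=24\Lambda m(bh)^{-2}\mathbf I$.

Stack the matrices $\sqrt b\,w_lV_l$, for $0\le l\le L$, into a matrix $V$. Then $M^0V=0$, and the rows of $V$ indexed by $A$ are unit vectors. The remaining rows satisfy $V_{A^c}^TV_{A^c}\preceq(h^2+1)b\,\mathbf I_b$. Since $m\ge(h^2+1)^2b^3$, we get
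$$\|V_{A^c}\|_F^2\le m/h^2,\qquad\|V_{A^c}V_{A^c}^T\|_F\le\sqrt m.\tag{15}$$

Let $A'$ be the set of $i\in A$ for which $M_{ij}\neq0$ for more than $b/h^3$ indices $j\in B$. Obtain $\tilde V$ from $V$ by setting the rows in $A'$ to zero, and put $Y=\tilde V\tilde V^T$. Then $\langle Y,M\rangle\ge0$. We bound the three parts of this inner product.

First, $M^0V=0$ gives
$$\langle Y,M^0\rangle=\operatorname{tr}\{(V-\tilde V)^TM^0(V-\tilde V)\}=24\Lambda|A'|.$$
Second, by (15),
$$\langle Y,H\rangle\le-2\lambda(m-|A'|)+\|H\|\big(2\sqrt m\|V_{A^c}\|_F+\|V_{A^c}\|_F^2\big)\le-2\lambda(m-|A'|)+C\lambda m/h.$$
Third, we split $\langle Y,\bar D\rangle$ according to the position of the entries.

- The entries in $A^c\times A^c$ contribute at most $\sqrt m\|D\|_F$, by (15).
- If one index is in $A$ and the other is not in $B$, then $|Y_{ij}|\le1$. For two indices in $A$ this holds because the rows are unit vectors, and otherwise it follows from (4). These entries contribute at most $\|D\|_1$.
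- On $A\times B$ we have $|Y_{ij}|\le h$. These entries and their transposes contribute at most $2h\|M_{A\setminus A',B}\|_1$.

To bound the last quantity, let $z_j\in\{0,\pm1\}^A$ equal the sign of column $j\in B$ of $M$ on $A\setminus A'$, and zero on $A'$. Every entry of $\sum_jz_jz_j^T$ has absolute value at most $b/h^3$. Because $M\succeq0$,
$$\|M_{A\setminus A',B}\|_1\le\sum_{j\in B}\big(M_{jj}\,z_j^TM_{AA}z_j\big)^{1/2}\le\big(\operatorname{tr}M_{BB}\cdot bh^{-3}\|M_{AA}\|_1\big)^{1/2}.$$
By (14), $\|M_{AA}\|_1\le C\lambda m$. Since $m\ge b^3$, we also have
$$\operatorname{tr}M_{BB}\le24\Lambda m/b+\sqrt b\,\|D\|_F\le C\lambda m/b.$$
Hence $\|M_{A\setminus A',B}\|_1\le C\lambda mh^{-3/2}$, and so $\langle Y,\bar D\rangle\le C\lambda mh^{-1/2}$.

Adding the three parts gives
$$0\le-2\lambda m+C\lambda|A'|+C\lambda mh^{-1/2}.$$
Now fix $h\ge\max(2,C^2)$, with $C$ the constant in this display. Then $|A'|\ge m/C$, so $M_{AB}$ has at least $mb/(Ch^3)$ nonzero entries. Each of them comes from a different $16\times16$ block on which $\Sigma^0$ vanishes and $\Sigma$ does not.

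*Step 3: general $p$.* Let $k\ge0$ be the largest integer for which $22m\le p$ and $24\beta L^2\le1$. It exists, and $\Lambda\le1/200$, if $p_0$ is large and $\lambda_0$ is small. We have $\beta=4\Lambda8^rb$ and $b\le1/\lambda$. Maximality therefore gives, for an absolute $c>0$,
$$b\ge c\min\big\{p^{1/3},\ \lambda^{-1}\log^{-2}(1/\lambda)\big\}.$$
Let $\Sigma^0$ be block diagonal, with as many copies of (6) as fit and an identity block on the remaining coordinates. The number $t$ of copies satisfies $tm\le p\le44tm$.

Part (i) follows from Lemma 1. Applying (12) to each copy gives (ii), with $c_1=C_1/h$. For (iii), note that $F(\Sigma)-F(\hat\Sigma)$ is a sum of nonnegative entrywise terms. Thus (13) holds for the principal submatrices of $\Sigma$ on at least $t/2$ of the copies. By Step 2, $\Sigma$ has at least $tmb/(2Ch^3)\ge pb/(88Ch^3)$ false positives. ∎

**Proof of Proposition 1.** Let $P$ be the cyclic shift on $\mathbb R^p$, and put $\mathcal L_j=2\mathbf I-P^j-P^{-j}$. Then $0\preceq\mathcal L_j\preceq j^2\mathcal L_1$. With $\gamma=(1-\epsilon)/36\ge\lambda$ and $t>0$, put
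$$\Sigma^0=\epsilon\mathbf I+\gamma(20\mathcal L_1-\mathcal L_2-\mathcal L_3),$$
$$\Sigma=\Sigma^0+\tfrac\lambda4(3\mathcal L_2+3\mathcal L_3-5\mathcal L_1)-t(p\mathbf I-\mathbf 1\mathbf 1^T).$$
We have $\Sigma^0\succeq\epsilon\mathbf I+7\gamma\mathcal L_1$. For small $t$, it follows that $\Sigma\succeq\epsilon\mathbf I$. The off-diagonal entries of $\Sigma$ are then negative at cyclic lag 1 and positive at all other lags. Also $\Sigma\mathbf 1=\epsilon\mathbf 1$.

Let $\Gamma$ be the matrix of these signs, with zero diagonal. Put $Z=\frac34\lambda\mathbf 1\mathbf 1^T$ and $\hat\Sigma_n=\Sigma-Z+\lambda\Gamma$. Then (8) holds with $\hat\Sigma^+=\Sigma$. The entries of $\hat\Sigma_n-\Sigma^0$ are $-\lambda/4-(p-1)t$ on the diagonal, $-\lambda/2+t$ at lags 1 to 3, and $\lambda/4+t$ elsewhere. So (2) holds for small $t$. ∎

**Proof of Lemma 2.** The first part is the usual basic inequality, as in Xue, Ma and Zou (2012). Put $\Delta=\hat\Sigma^+-\Sigma^0$. From $F(\hat\Sigma^+)\le F(\Sigma^0)$ and (2),
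$$\tfrac12\|\Delta\|_F^2+\tfrac\lambda2\|\Delta_{G^c}\|_1\le\tfrac{3\lambda}2\|\Delta_G\|_1\le\tfrac{3\lambda}2\bar s^{1/2}\|\Delta\|_F.$$
Thus $\|\Delta\|_F\le3\lambda\bar s^{1/2}$ and $\|\Delta_{G^c}\|_1\le9\lambda\bar s$. The second claim follows because $Z_{ii}=\Delta_{ii}-(\hat\sigma_{ii}-1)$.

For the third claim, let $j\ne i$ and $x=\hat\sigma^+_{ij}$. By (8) and (2),
$$xZ_{ij}=x^2+\lambda|x|-x\hat\sigma_{ij}\ge x^2-x\sigma^0_{ij}\ge-(\sigma^0_{ij})^2/4.$$
Also $\hat\sigma^+_{ii}-\epsilon=Z_{ii}+\hat\sigma_{ii}-\epsilon\ge Z_{ii}\ge0$. The $(i,i)$ entry of the equation $(\hat\Sigma^+-\epsilon\mathbf I)Z=0$ now gives $Z_{ii}^2\le\sum_j(\sigma^0_{ij})^2/4\le K/4$. ∎

In the remaining proofs, $C$ may depend on $a$ and $K$. We use the following standard facts; see Boucheron, Lugosi and Massart (2013) and Vershynin (2018).

- **(F1)** A $\rho$-Lipschitz function $f$ of a standard Gaussian vector has variance at most $\rho^2$. Each of the events $\pm(f-\mathbb Ef)\ge\rho\sqrt{2t}$ has probability at most $e^{-t}$.
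- **(F2)** A $\nu\times u$ standard Gaussian matrix has norm above $\sqrt\nu+\sqrt u+t$ with probability at most $e^{-t^2/2}$. For $0<t<1$, $\Pr(|\chi^2_\nu/\nu-1|>t)\le2e^{-\nu t^2/8}$.
- **(F3)** (Johnson–Lindenstrauss.) Let $0<\eta<1$. Any $p$ vectors of norm at most one can be mapped into dimension $O(\ell/\eta^2)$, changing all inner products and squared norms by at most $\eta/2$.
- **(F4)** The ball of radius 2 in $\mathbb R^u$ contains an $\eta$-net of size at most $(1+4/\eta)^u$.

**Proof of Lemma 3.** We may write $\hat\Sigma_n=X^TX/n$, where $X$ has $\nu=n-1$ independent $N(0,\Sigma^0)$ rows. Denote its columns by $x_j$. Taking $C_0\ge a^2$ ensures that $\lambda\le1$.

By polarization, $n\hat\sigma_{ij}=\frac12(1+\sigma^0_{ij})\chi-\frac12(1-\sigma^0_{ij})\chi'$ for two $\chi^2_\nu$ variables $\chi$ and $\chi'$. At most $p^2$ such variables occur in all. Applying (F2) with $t=5(\ell/\nu)^{1/2}$ gives
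$$\Pr\{(2)\text{ fails}\}\le2/p.\tag{16}$$
This step uses only unit variances, (3) and $\lambda\le1$.

For $J\subset\{1,\dots,p\}$, let $\mathcal R_J$ be the event that $\|x_j\|^2\ge n/2$ for all $j\in J$ and $\|X_T\|\le4\sqrt{Kn}$ for all $T\subset J$ with $|T|\le q$. It depends only on $X_J$. The first requirement follows from (2). By (F2), the second holds for all $J$ at once, except with probability $p^qe^{-2n}\le1/p$.

Call $i$ *free of* $J$ if variable $i$ has conditional variance at least $1/2$ given the variables in $J$. Call a pair $(I,J)$ of nonempty sets free if every $i\in I$ is free of $J$. The two sets are then disjoint. Put $\delta=(n\ell)^{-1/2}$, so that $12\ell\le\lambda/\delta\le a\ell$.

*Step 1: a free pair and a fixed shift.* Fix a free pair $(I,J)$ and a deterministic matrix $Y\in\mathbb R^{I\times J}$. Put $\xi_{ij}=|\hat\sigma_{ij}+Y_{ij}|$. We claim that for $t\ge1$, conditionally on any $X_J$ in $\mathcal R_J$, with probability at least $1-2e^{-t}$,
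$$\sum_{i\in I}\min\big(q,\#\{j:\xi_{ij}\ge\lambda-\delta\}\big)\le C\big(\#\{(i,j):\xi_{ij}>\lambda+2\delta\}+|I|+\ell t\big).\tag{17}$$
All probabilities and expectations in this step are conditional on $X_J$. Define
$$\psi_1(x)=\min\{1,(x-\lambda+2\delta)_+/\delta\},\qquad\psi_2(x)=\min\{1,(x-\lambda-2\delta)_+/\delta\}.$$
For $u=1,2$, define nonnegative variables $f_{u,i}$ and $f_u$ by
$$f_{u,i}^2=\max_{T\subset J,\,|T|\le q}\ \sum_{j\in T}\psi_u(\xi_{ij})^2,\qquad f_u^2=\sum_{i\in I}f_{u,i}^2 .$$
The left side of (17) is at most $f_1^2$, and the count on its right side is at least $f_2^2$.

On $\mathcal R_J$, the variable $f_{u,i}$ is a Lipschitz function of $x_i$ with constant $4\sqrt{Kn}/(n\delta)=4\sqrt{K\ell}$. Given $X_J$, the matrix $X_I$ equals its conditional mean plus $W\Omega^{1/2}$, where $W$ is standard Gaussian and $\Omega\preceq K\mathbf I$. Hence $f_{u,i}$ and $f_u$ are $4K\sqrt\ell$-Lipschitz functions of $W$.

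Next we compare expectations. The standard normal hazard rate at $x$ is at most $1+x_+$. Treating $x\le2\sqrt\ell$ and $x>2\sqrt\ell$ separately, we find that the normal tail $\bar\Phi$ satisfies
$$\bar\Phi(x)\le C\,\bar\Phi(x+10\ell^{-1/2})+p^{-2}\quad\text{for all real }x.$$
Each $\hat\sigma_{ij}$ is conditionally Gaussian with variance at least $1/(4n)$. Whatever its mean, it follows that
$$\Pr(\xi_{ij}>\lambda-2\delta)\le C\Pr(\xi_{ij}>\lambda+3\delta)+2p^{-2}.$$
With $N_i=\#\{j:\xi_{ij}>\lambda+3\delta\}$, this gives $\mathbb Ef_{1,i}^2\le C\,\mathbb EN_i+1$.

Suppose that $\mathbb Ef_{2,i}^2\le q/4$. By (F1), $\Pr(f_{2,i}^2\ge q)\le e^{-q/(C\ell)}\le1/p$ when $C_0$ is large. Since $\min(N_i,q)\le f_{2,i}^2$ and $N_i\le p$, we obtain $\mathbb EN_i\le\mathbb Ef_{2,i}^2+1$. If instead $\mathbb Ef_{2,i}^2>q/4$, then $f_{1,i}^2\le q\le4\,\mathbb Ef_{2,i}^2$. In both cases $\mathbb Ef_{1,i}^2\le C(\mathbb Ef_{2,i}^2+1)$.

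Summing over $i$ and using the variance bound in (F1) gives
$$(\mathbb Ef_1)^2\le C\{(\mathbb Ef_2)^2+\ell+|I|\}.$$
By (F1), with probability at least $1-2e^{-t}$, we have $f_1\le\mathbb Ef_1+C\sqrt{\ell t}$ and $\mathbb Ef_2\le f_2+C\sqrt{\ell t}$. This proves (17).

*Step 2: uniformity in the multiplier.* We use the random projection argument from margin-based learning (Arriaga and Vempala, 2006). Suppose that $Z\succeq0$ and $Z_{ii}Z_{jj}\le\kappa\lambda^2$ on $I\times J$. Rescaling a Gram representation gives $Z_{ij}=\lambda\sqrt\kappa\,\langle u_i,v_j\rangle$ on $I\times J$, with $\|u_i\|,\|v_j\|\le1$.

Apply (F3) with $\eta=\delta/(\lambda\sqrt\kappa)$, so that the target dimension is at most $C\kappa\ell^3$. Then round the images to a fixed $\eta/8$-net of the ball of radius 2. This approximates $Z_{IJ}$ entrywise, within $\delta$, by a member $Y$ of a deterministic family. By (F4) and $\kappa\le32p^2$, the family has at most $\exp\{C\kappa\ell^4(|I|+|J|)\}$ members.

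For this $Y$, (8) gives two implications. If $\hat\sigma^+_{ij}\ne0$, then $\xi_{ij}\ge\lambda-\delta$. If $\xi_{ij}>\lambda+2\delta$, then $|\hat\sigma^+_{ij}|>\delta$.

Take $t=C'\kappa\ell^4(|I|+|J|)$ in (17), with $C'$ large. There are at most $(2p)^v$ pairs with $|I|+|J|=v$. A union bound over $I,J,\kappa$ and $Y$ shows that, except with probability $1/p$, (17) holds whenever $\mathcal R_J$ does. So, with probability at least $1-4/p$, the event (2) occurs and every free pair with an admissible $\kappa$ satisfies
$$\sum_{i\in I}\min\{d_J(i),q\}\le C\,\#\{(i,j)\in I\times J:|\hat\sigma^+_{ij}|>\delta\}+C\kappa\ell^5(|I|+|J|).\tag{18}$$

*Step 3: arbitrary pairs.* The conditional mean of a row of $X$, given its coordinates in a set $J'$, has a covariance matrix of rank at most $|J'|$ and norm at most $K$. Its trace is at most $K|J'|$. Hence at most $2K|J'|$ indices are not free of $J'$.

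Now let $I$ and $J$ be arbitrary. Split $J$ repeatedly into two nearly equal parts, to form a binary tree of depth $O(\ell)$ with singleton leaves. For a vertex $J'$ of the tree, let $I(J')$ consist of the $i\in I$ that are free of $J'$ but not of its parent. At the root, take all $i\in I$ that are free of $J$.

An index that is free of a set is also free of its subsets. The rectangles $I(J')\times J'$ are therefore disjoint, and they cover all but at most $2K|J|$ pairs of $I\times J$. Below the root, the parent of $J'$ has at most $3|J'|$ elements, so $|I(J')|\le6K|J'|$. Consequently,
$$\sum_{J'}\big(|I(J')|+|J'|\big)\le|I|+C\ell|J|.$$
By Lemma 2, at most $s+9\lambda\bar s/\delta\le C\ell\bar s$ off-diagonal entries of $\hat\Sigma^+$ exceed $\delta$ in absolute value. Summing (18) over the rectangles, and using the subadditivity of $\min(\cdot,q)$, proves the lemma. ∎

**Proof of Theorem 2.** If $n<C_0\ell^3$, the last term of the bound exceeds $p^2$ for a suitable $C$. Otherwise we work on the event of Lemma 3. Relabel the variables so that $Z_{ii}$ is nonincreasing. By Lemma 2,
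$$Z_{ii}\le\lambda\zeta(i),\qquad\zeta(x)=\min\{4(\bar s/x)^{1/2},\sqrt K/\lambda\}\ge1\quad(1\le x\le p).$$
For powers of two $y\le x\le p$, let $I$ and $J$ be the sets of indices in $[x,2x)$ and $[y,2y)$. Let $N$ be the number of nonzero off-diagonal entries of $\hat\Sigma^+$ in $I\times J$. Put
$$\kappa=\lceil\zeta(x)\zeta(y)\rceil\le2\zeta(x)\zeta(y)\le32\,\bar s/\sqrt{xy}.$$
Lemma 3 applies with this $\kappa$ to any subsets of $I$ and $J$, in either order.

If $2\omega\kappa>q$, then
$$N\le xy\le(32\bar s/\kappa)^2\le(64\,\omega\bar s/q)^2.$$

Suppose now that $2\omega\kappa\le q$. Put $I'=\{i\in I:d_J(i)>q\}$ and $J'=\{j\in J:d_{I'}(j)>q\}$. Lemma 3, applied to $(I',J)$ and to $(J',I')$, gives
$$q|I'|/2\le\omega(\bar s+\kappa y)\le33\,\omega\bar s,\qquad q|J'|/2\le\omega\bar s+q|I'|/2\le34\,\omega\bar s.$$
Two more applications give
$$N\le\sum_{i\in I\setminus I'}d_J(i)+\sum_{j\in J\setminus J'}d_{I'}(j)+|I'||J'|\le2\omega(\bar s+2\kappa x)+C(\omega\bar s/q)^2 .$$
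Here $\kappa x\le8(p\bar s)^{1/2}\zeta(y)$, and $\zeta(y)\le C\sqrt n$ by (3). If $y>\bar s^{2/3}p^{-1/3}$, then also $\zeta(y)\le4(p\bar s)^{1/6}$. If $y\le\bar s^{2/3}p^{-1/3}$, then $N\le py\le(p\bar s)^{2/3}$. In every case,
$$N\le C\omega\min\{(p\bar s)^{2/3},(np\bar s)^{1/2}\}+2\omega\bar s+C(\omega\bar s/q)^2 .$$

The middle term can be absorbed into the other two. If $\bar s\le np$, then $\bar s$ is at most the minimum, because $\bar s\le p^2$. If $\bar s>np$, then $p>n$, so $\bar s\le\bar s^2/n^2$. Finally, we sum over the $O(\ell^2)$ pairs $(x,y)$, add the $p$ diagonal entries, and use $\omega=C_0\ell^6$ and $q\ge n/(2\ell)$. ∎

**Proof of Corollary 1.** On $\mathcal C_d$ we have $\|\Sigma^0\|\le d$ and $\bar s\le dp$. Also $p^2/n^2\le\varphi$ when $p\le n^{5/2}$. So (i) follows from Theorem 2.

For (ii), combine Theorem 1 with (16). If the minimum in Theorem 1 equals $p^{4/3}$, there is nothing more to prove. Otherwise $\log(1/\lambda)\le C\ell$, and by (3) the minimum is at least $c\,pn^{1/2}\ell^{-5/2}$. ∎
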